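# On the Large-Smoothing Limit of the Minimum Error Entropy Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** The smoothed minimum error entropy (SMEE) criterion minimizes the Shannon entropy of the error after convolution with a Parzen kernel. It has been asserted that, whatever the kernel, this criterion reduces to minimum error variance as the smoothing factor grows. We determine exactly when this is true. Let $\omega(t)$ be the squared Hellinger distance between the kernel and its translate by $t$. We prove that three statements are equivalent: $\omega(2t)/\omega(t)\to4$ as $t\to0$; the excess entropy is asymptotically proportional to the error variance; and the SMEE solutions, taken over all measurable mappings, converge to the conditional mean whenever the noise lies in $L^2\log L$. Finite Fisher information is sufficient but not necessary. The Epanechnikov kernel satisfies the condition, while the semicircle and uniform kernels do not. For the Epanechnikov kernel and every kernel of finite Fisher information, the solutions converge even for noise in $L\log L$, which may have infinite variance. An example shows that this moment condition is optimal.

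**Keywords:** entropy; minimum error entropy criterion; De Bruijn's identity; Hellinger distance

**MSC Codes:** 62B10, 94A17

## 1. Introduction

Information theoretic learning replaces second order statistics by entropies and divergences [1]. Its main tool for supervised problems is the minimum error entropy criterion. Given an input $X\in\mathbb R^d$ and a desired output $Y\in\mathbb R$, one selects the mapping $g$ whose error $E=Y-g(X)$ has the least entropy. Suppose that the error density is estimated with a fixed Parzen window $\kappa_\lambda(x)=\kappa(x/\lambda)/\lambda$. The large-sample problem is then

$$\min_g H(Y-g(X)+\lambda Z),\tag{1}$$

where $H$ is the Shannon entropy and $Z$ is an independent variable with density $\kappa$. Chen and Principe [2] named (1) the smoothed minimum error entropy (SMEE) criterion.

Erdogmus and Principe [3] showed that, for large smoothing factors, the Parzen entropy estimator behaves like a function of the sample variance. For the criterion (1), Chen and Principe [2, Proposition 4] used a generalized De Bruijn identity [4] to obtain

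$$H(E+\lambda Z)=H(\lambda Z)+\frac{J(Z)}{2\lambda^2}\sigma_E^2+o(\lambda^{-2}),\tag{2}$$

where $J$ is the Fisher information and $\sigma_E^2$ is the variance of $E$. They concluded that SMEE becomes the minimum variance criterion for every kernel. However, (2) has no meaning when $J(Z)=\infty$, as happens for the Epanechnikov, triangular and uniform kernels. Its remainder also depends on $g$, so (2) does not locate the minimizers.

Expansions like (2) are classical for channels with weak inputs, under regularity conditions that include finite Fisher information [5–7]. For Gaussian $Z$, finite variance of $E$ suffices [8]. Minimizers at large smoothing factors have been studied for Rényi's entropy of order two. Hu, Fan, Wu and Zhou [9] proved consistency, with finite-sample rates, for smooth windows, compact hypothesis spaces and a moment of order greater than two; see also [10]. Huang, Feng and Wu [11] lowered the moment order to $1+\varepsilon$. These analyses rest on the fact that the order-two criterion is an expected pairwise loss, which (1) is not.

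In this work we give a necessary and sufficient condition on the kernel. Put $\omega(t)=\int(\sqrt{\kappa(x-t)}-\sqrt{\kappa(x)})^2dx$, and call $\kappa$ *admissible* if

$$\lim_{t\to0}\frac{\omega(2t)}{\omega(t)}=4.\tag{3}$$

The function $\omega$ is a standard tool in location estimation, where the "almost smooth" case $\omega(t)\asymp t^2\log(1/t)$ is well known [12]. Our main result, Proposition 3, states that (3) is equivalent to an expansion of type (2), and also to the convergence of the global SMEE solutions to the conditional mean. We assume no smoothness of the kernel and no bound on the mappings. Proposition 2 extends the convergence to noise of infinite variance, and Proposition 4 shows that the moment conditions for this extension and for the expansion are sharp.

Section 2 establishes the properties of admissible kernels that we need. Section 3 applies them to the optimal solution, and Section 4 concludes.

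## 2. Some Basic Properties of Admissible Kernels

Throughout, $\kappa$ is any probability density for which $H(Z)$ and $\mathbf E\log(1+|Z|)$ are finite. Then $H(E+\lambda Z)\in(-\infty,\infty]$ is defined for every $E$, and it is finite when $\mathbf E\log(1+|E|)<\infty$. Limits are taken as $\lambda\to\infty$ unless stated otherwise. The positive constants $C,c$ do not depend on $\lambda$ and may change from line to line.

We write $\tau_e\varphi=\varphi(\cdot-e)$ and $L(t)=\omega(t)/t^2$. The norm of $L^2(\mathbb R)$ is $\|\cdot\|$, the relative entropy is $D$, and $J(p)=4\|(\sqrt p)'\|^2$. The *excess entropy* is the mutual information

$$I_\lambda(E)=H(E+\lambda Z)-H(\lambda Z)=I(E;E+\lambda Z).\tag{4}$$

It satisfies $I_\lambda(cE)=I_{\lambda/c}(E)$. We use the following standard facts, in which $E,W,S,Z$ are independent and $p,q$ are densities:

$$I(E;E+W+\lambda Z)\le I_\lambda(E)\le I_\lambda(E+W)=I(E;E+W+\lambda Z)+I_\lambda(W),\tag{5}$$

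$$\mathbf E\,D(\tau_Ep_S\|q)=I(E;E+S)+D(p_{E+S}\|q),\tag{6}$$

$$\|\sqrt p-\sqrt q\|^2\le D(p\|q)\le\int\frac{(p-q)^2}{q},\qquad \|\tau_e\sqrt p-\sqrt p\|\le\frac{|e|}{2}\sqrt{J(p)}.\tag{7}$$

We also use that $D$ and the squared Hellinger distance are convex, and that convolution increases neither $D$ nor $J$.

Our method is to regularize $\lambda Z$ on the scale of the error. Let $v$ be one of the two densities

$$v_1(x)=\frac{8}{3\pi(1+x^2)^3},\qquad v_2(x)=\frac1{\pi\cosh x}.$$

Both are even, have a finite fourth moment, and satisfy $|v^{(k)}|\le Cv$ for $k\le4$. Let $V,V_0,V_1,\dots$ have density $v$ and be independent of each other and of all other variables. Set

$$W=\sum_{j\ge0}2^{-j}V_j,\qquad\text{so that}\qquad W\overset{d}{=}V+W/2.\tag{8}$$

Let $f_s$ be the density of $\lambda Z+sW$. Put $f=f_1$, $\Psi=\sqrt f$, $J_\lambda=J(f)$ and $\|\varphi\|_f^2=\int\varphi^2/f$. By scaling, $J(f_s)=s^{-2}J_{\lambda/s}$. A statement in which $v$ is not specified holds for both choices.

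**Property 1:**

(a) Every mixture $\rho$ of translates of $f$ satisfies $|\rho^{(k)}|\le C\rho$ for $k\le4$. For $|e|\le T$ we have $\tau_ef\le C_Tf$ and $\|\tau_e\varphi\|_f\le C_T\|\varphi\|_f$.

(b) $J_\lambda\le\min(4J_{2\lambda},J(v))$, and $\|f^{(k)}\|_f^2\le CJ_{2\lambda}$ for $1\le k\le4$.

(c) If $v=v_1$, then $\tau_ef\le(1+|e|)^6f$ and

$$D(\tau_ef\|f)\le C\log(2+|e|)\min(1,e^2J_\lambda).\tag{9}$$

(d) For $\rho$ as in (a), the function $\Lambda(e)=D(\tau_ef\|\rho)$ is finite and Lipschitz, and

$$\Lambda^{(k+1)}(e)=(-1)^{k+1}\int\tau_ef^{(k)}\,\frac{\rho'}{\rho},\qquad k=0,1,2.\tag{10}$$

*Proof:* (a) By (8), $\rho$ is a mixture of translates of $v$. In particular, $\log f$ is Lipschitz.

(b) The first bound holds because $f=f_{1/2}*v$. Fix $y$ and let $F=\sqrt{f_{1/2}(y-V)}$, so that $\mathbf EF^2=f(y)$. Since $\int v^{(k)}=0$, the Cauchy–Schwarz inequality gives

$$|f^{(k)}(y)|\le C\,\mathbf E|F^2-(\mathbf EF)^2|\le2C\sqrt{f(y)\operatorname{Var}F}.$$

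By (7), $\int\operatorname{Var}F\,dy\le\mathbf E\|\tau_V\sqrt{f_{1/2}}-\sqrt{f_{1/2}}\|^2\le\sigma_V^2J_{2\lambda}$.

(c) The ratio bound holds for $v_1$ and passes to mixtures. Now use (7) and the elementary inequality $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$, as in [13].

(d) By (a), $\tau_ef/\rho$ and $\rho'/\rho$ are bounded. Differentiate $\Lambda(e)=\int f(y)\log(f(y)/\rho(y+e))\,dy$ once, change variables, and differentiate further. ∎

**Property 2:** Let $\varphi\ge0$ and $d$ belong to $L^2(\mathbb R)$. Suppose that $R_u=\varphi(\cdot+u)-\varphi-ud$ satisfies $\|R_u\|\le(1+u^2)\beta$ for all $u$. If $S$ has zero mean and a finite fourth moment, then for every $n\ge1$,

$$\big\|(\mathbf E\,\varphi(\cdot-S)^2)^{1/2}-\varphi\big\|\le C_S\,(n\beta+\|d\|/n).$$

*Proof:* By the triangle inequality, $(\mathbf E\varphi(\cdot-S)^2)^{1/2}$ differs from $(\varphi^2+\sigma_S^2d^2)^{1/2}$ by at most $(\mathbf ER_{-S}^2)^{1/2}$, whose norm is at most $C_S\beta$. Where $\varphi\ge n|d|$, the difference $(\varphi^2+\sigma_S^2d^2)^{1/2}-\varphi$ is at most $\sigma_S^2|d|/n$. Elsewhere it is at most $\sigma_S|d|$, and there $\varphi(\cdot\pm2n)\ge0$ forces $n|d|\le|R_{2n}|+|R_{-2n}|$. ∎

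**Property 3:** The kernel is admissible if and only if

$$\|\Psi''\|^2=o(J_{2\lambda}).\tag{11}$$

In that case,

$$\omega(u/\lambda)\sim u^2J_\lambda/4\quad\text{for every }u>0,\qquad \|f''\|_f^2=o(J_\lambda).\tag{12}$$

*Proof:* Let $\psi=\sqrt{\kappa_\lambda}$ and $\nu(d\theta)=|\hat\psi(\theta)|^2d\theta/2\pi$. By Plancherel's theorem,

$$\omega(u/\lambda)=2\int(1-\cos u\theta)\,d\nu,\qquad 4\omega(u/\lambda)-\omega(2u/\lambda)=4\int(1-\cos u\theta)^2d\nu.$$

Assume (3), and put $\Omega_k=\int\min(1,|\theta|^k)\,d\nu$. For $k=1,2$ we have $\int_0^1(1-\cos u\theta)^kdu\asymp\min(1,\theta^{2k})$. Integrating over $u\in[0,1]$ therefore gives $\Omega_4=o(\Omega_2)$.

Define $d$ by $\hat d=i\theta\mathbf 1_{|\theta|\le1}\hat\psi$. Then $\|d\|^2\sim\Omega_2$, and Property 2 applies to $\psi$ with $\beta=2\sqrt{\Omega_4}=o(\|d\|)$. Taking $S=W$ gives $\|\Psi-\psi\|=o(\|d\|)$. Hence $\|\Psi(\cdot+u)-\Psi-ud\|=o(\|d\|)$ for each fixed $u$. By (7), this implies $\|d\|^2=O(J_\lambda)$, and so

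$$\|\tau_u\Psi+\tau_{-u}\Psi-2\Psi\|=o(\sqrt{J_{2\lambda}}).$$

This second difference is within $|u|^3\|\Psi'''\|$ of $u^2\Psi''$. By Property 1, $|\Psi'''|\le C(|f'|+|f'''|)/\Psi$, so $\|\Psi'''\|^2\le CJ_{2\lambda}$. Letting $\lambda\to\infty$ and then $u\to0$ proves (11).

Conversely, assume (11), and put $b(\lambda)=\|\sqrt{f_2}-\Psi\|$. Property 2 with $\varphi=\Psi$, $d=\Psi'$, $\beta=\|\Psi''\|$ and $S=2V$ gives $b(\lambda)=o(\sqrt{J_{2\lambda}})$. By (7),

$$\tfrac14\sqrt{J_{\lambda/2}}\ge\|\tau_1\sqrt{f_2}-\sqrt{f_2}\|\ge\|\Psi'\|-\|\Psi''\|-2b(\lambda)=\tfrac12\sqrt{J_\lambda}-o(\sqrt{J_{2\lambda}}).$$

In terms of $q(\lambda)=2\sqrt{J_{2\lambda}/J_\lambda}\ge1$, this says that $1-1/q(\lambda/2)\le o(1)\,q(\lambda)$.

Fix $c\in(0,1)$. If $q(\lambda/2)\ge1+c$ for some sufficiently large $\lambda$, then $q(\lambda)\ge4$. By induction, $q(2^j\lambda)\ge4$ for all $j\ge0$. Then $J_{2^j\lambda}\to\infty$, contrary to Property 1(b). Hence $q\to1$, that is, $J_{2\lambda}\sim J_\lambda/4$.

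As $j\to\infty$, $\sqrt{f_{2^{-j}}}\to\psi$ in $L^2$. By scaling, the successive distances in this sequence are $b(2^j\lambda)$, $j\ge1$. Thus

$$\|\Psi-\psi\|\le\sum_{j\ge1}b(2^j\lambda)=o(\sqrt{J_\lambda}).$$

It follows that $\sqrt{\omega(u/\lambda)}=\|\tau_u\psi-\psi\|=u\|\Psi'\|+o(\sqrt{J_\lambda})$. This is the first part of (12), and it implies (3).

Finally, integration by parts gives $\int\Psi'^4/\Psi^2=3\int\Psi'^2\Psi''/\Psi$, whence the familiar bound $\|\Psi'^2/\Psi\|\le3\|\Psi''\|$. Since $f''/\Psi=2\Psi''+2\Psi'^2/\Psi$, we get $\|f''\|_f\le8\|\Psi''\|$. ∎

*Remark 1:* The relation $\Omega_4=o(\Omega_2)$ is the classical condition for the measure with density proportional to $|\widehat{\sqrt\kappa}|^2$ to lie in the domain of attraction of the normal law [14].

*Remark 2:* By (12), $L$ is slowly varying at zero for every admissible kernel. Hence $L(t)=t^{o(1)}$, and $L(ut)/L(t)\to1$ locally uniformly in $u>0$ [14, Chapter 1]. Moreover, $\omega$ is continuous, positive away from zero, and tends to $2$ at infinity. A regularly varying function of nonzero index is asymptotic to its monotone envelopes [14, Theorem 1.5.3]. So, for fixed $\varepsilon>0$ and $t\downarrow0$,

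$$\sup_{|t'|\le\varepsilon t}\omega(t')\sim\inf_{|t'|\ge\varepsilon t}\omega(t')\sim\varepsilon^2\omega(t).\tag{13}$$

The triangle inequality gives $L(nt)\le L(t)$ for integers $n\ge1$. Every $t'\ge\varepsilon t$ is an integer multiple of a point of $[\varepsilon t,2\varepsilon t]$. Therefore

$$\sup_{t'\ge\varepsilon t}L(t')\le(1+o(1))L(t).\tag{14}$$

The next property is the basis of the necessity proof. For $h>0$, let

$$\mu_1=\tfrac14\delta_{-3h}+\tfrac34\delta_h,\qquad \mu_2=\tfrac14\delta_{3h}+\tfrac34\delta_{-h},\qquad q_i=\mu_i*f.$$

The laws $\mu_1$ and $\mu_2$ have zero mean and the same variance.

**Property 4:** The kernel is admissible if, for every fixed $h>0$,

$$\|\sqrt{q_1}-\sqrt{q_2}\|^2=o(J_{2\lambda}).\tag{15}$$

*Proof:* By Property 1(a), (15) gives $\|q_1-q_2\|_f^2=o(J_{2\lambda})$. For $h\le1$, Taylor's formula and Property 1 give $\|q_1-q_2-2h^3f'''\|_f\le Ch^4\sqrt{J_{2\lambda}}$. Since $h$ is arbitrary, $\|f'''\|_f^2=o(J_{2\lambda})$.

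Put $\ell=f'/f$ and $r=f''/f$. We claim that $\int_{|\ell|\ge\delta}f=o(J_{2\lambda})$ for each $\delta\in(0,1)$. Fix an integer $n\ge1$. Let $u_j=10^j/\delta$, $M=u_n$, and

$$\eta(y)=\frac{M^2}{f(y)}\int_{-M}^M|f'''(y+x)|\,dx,\qquad B=\{\ell\ge\delta,\ \eta\le\delta/10\}.$$

By Property 1(a), $\int f\eta^2=o(J_{2\lambda})$, and hence $\int_{\eta>\delta/10}f=o(J_{2\lambda})$.

Take $y\in B$ and let $Q(u)=1+\ell(y)u+r(y)u^2/2$. For $|u|\le M$, Taylor's formula shows that $f(y+u)/f(y)$ and $f'(y+u)/f(y)$ are within $\delta/10$ of $Q(u)$ and $Q'(u)$, respectively. Positivity of $f(y+u)$ at $u=-2/\ell(y)$ gives $2r(y)/\ell(y)^2\ge9/10$. So $r(y)\ge\delta^2/4$.

For $1/\delta\le u\le M$ we then have $Q\ge1$, $Q'\ge\delta$ and $1/2\le uQ'/Q\le2$. Consequently,

$$\tfrac13<u\,\ell(y+u)<3,\qquad (f\ell^2)(y+u)\ge\frac{9}{10}f(y)\,\frac{\delta^2u^2}{8}\,\frac1{9u^2}=\frac{\delta^2}{80}f(y).$$

By the first estimate, $\ell$ has disjoint ranges on the sets $B+u_1,\dots,B+u_n$, so these sets are disjoint. The second estimate then gives

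$$\frac{n\delta^2}{80}\int_Bf\le\int f\ell^2\le4J_{2\lambda}.$$

Since $n$ is arbitrary, $\int_{\ell\ge\delta}f=o(J_{2\lambda})$. The set $\{\ell\le-\delta\}$ is treated by reflection, and the claim follows.

As $\ell$ is bounded, $\int f\ell^4\le\delta^2J_\lambda+C\int_{|\ell|\ge\delta}f$. Thus $\int f\ell^4=o(J_{2\lambda})$. Two integrations by parts give

$$\int fr^2=\frac23\int f\ell^4-\int\frac{f'f'''}{f}=o(J_{2\lambda}).$$

Since $\Psi''=\Psi(r/2-\ell^2/4)$, condition (11) holds. ∎

For sufficiency we need estimates that are uniform in the error. Given $E$, let $\rho_s$ be the density of $E+\lambda Z+sW$, and put $\Lambda_s(e)=D(\tau_ef_s\|\rho_s)$.

**Property 5:** Let $\kappa$ be admissible and $v=v_1$. For large $\lambda$,

$$I_\lambda(W)\le C_0J_\lambda.\tag{16}$$

Let $s=s(\lambda)=o(\lambda)$ be bounded away from zero, and let $E$ depend arbitrarily on $\lambda$. The following hold for large $\lambda$, with absolute constants $C$.

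(a) $\mathbf E\Lambda_s(E)\le I_\lambda(E)$, and $I_\lambda(E')\le\mathbf E\Lambda_s(E')+Cs^2J_\lambda$ for every $E'$.

(b) If $\mathbf P(|E|\le T)\ge1/2$, the oscillation of $\Lambda_s'$ on $[-T,T]$ is at most $CJ_\lambda T\log(2+T/s)$.

(c) If in addition $T=O(s)$, the oscillation of $\Lambda_s''$ on $[-T,T]$ is $o(J_\lambda)$.

(d) $\mathbf E\Lambda_s''(E)=J(\rho_s)\le2J_\lambda$ and $\mathbf E[\Lambda_s''(E)^2]\le4J_\lambda^2$.

(e) For every $h>0$, $\ \frac h2\sqrt{J(\rho_s)}\ge\sqrt{\omega(h/\lambda)}-2\sqrt{I_\lambda(E+sW)}$.

*Proof:* The chain rule for $V_0,V_1,\dots$, followed by scaling, (6) and (9), gives

$$I_\lambda(W)=\sum_{j\ge0}I(V;2V+W+2^{j+1}\lambda Z)\le C\sum_{j\ge0}J_{2^{j+1}\lambda}.$$

Since $J_{2\lambda}\sim J_\lambda/4$, this proves (16).

By (12) and (14), $J(f_s)\le2J_\lambda$ for large $\lambda$. It is therefore enough to prove (a)–(e) for $s=1$. The general case follows on dividing all variables by $s$. Write $\rho=\rho_1$, $\Lambda=\Lambda_1$ and $\ell=\rho'/\rho$.

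(a) This follows from (5), (6) and (16).

(b) Let $b$ be the density of $E+\lambda Z+W$ conditional on $|E|\le T$. Let $p=\tau_ef$ with $|e|\le T$. By Property 1(c), (7) and convexity,

$$b\le2\rho,\qquad p\le(1+2T)^6b,\qquad \|\sqrt p-\sqrt b\|\le T\sqrt{J_\lambda}.$$

By (10), it suffices to bound $\int(p-b)\ell$. We split

$$p-b=(\min(p,4\rho)-b)+(p-4\rho)_+.$$

The value $\min(p,4\rho)$ lies between $b$ and $p$. So the first term is at most $4\sqrt\rho\,|\sqrt p-\sqrt b|$ in absolute value, and it contributes at most $4TJ_\lambda$.

For the second term, let $\Theta(x)=\int_0^x\log_+(z/4)\,dz$. The derivative of $\rho\,\Theta(p/\rho)$ integrates to zero, which means that

$$\int(p-4\rho)_+\,\ell=\int p'\log_+\frac{p}{4\rho}.$$

On $\{p>4\rho\}$ we have $b\le p/2$, and so $\sqrt p\le4(\sqrt p-\sqrt b)$. The logarithm is at most $6\log(1+2T)$. By the Cauchy–Schwarz inequality, the right side is at most $24TJ_\lambda\log(1+2T)$ in absolute value.

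(c) By (10), $\Lambda'''(e)^2\le\|f''\|_f^2\int p\ell^2\le2(1+2T)^6\|f''\|_f^2J_\lambda$. Now use (12).

(d) By (10), $\mathbf E\Lambda''(E)=\int\rho'\ell=J(\rho)$ and $\Lambda''(e)^2\le J_\lambda\int\tau_ef\,\ell^2$. Average the latter over $e=E$.

(e) By (6) and (7), $\mathbf E\|\tau_{E+W}\sqrt{\kappa_\lambda}-\sqrt\rho\|^2\le I_\lambda(E+W)$. Hence some translate of $\sqrt{\kappa_\lambda}$ is within $\sqrt{I_\lambda(E+W)}$ of $\sqrt\rho$. Apply the triangle inequality and (7) to $\|\tau_h\sqrt\rho-\sqrt\rho\|$. ∎

## 3. How the Kernel Determines the Limit of the Optimal Solution

We begin with the extension of (2).

**Proposition 1:** If $\kappa$ is admissible and $\mathbf E[E^2\log(2+|E|)]<\infty$, then

$$H(E+\lambda Z)=H(\lambda Z)+2\omega(1/\lambda)\big(\sigma_E^2+o(1)\big).\tag{17}$$

*Proof:* Take $v=v_1$ and assume that $\mathbf E[E]=0$. As in the Gaussian case [8], we start from (6):

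$$I(E;E+W+\lambda Z)=\mathbf ED(\tau_Ef\|f)-D(\rho_1\|f).$$

The function $e\mapsto D(\tau_ef\|f)$ vanishes at zero together with its derivative, and its second derivative there is $J_\lambda$. Property 5(c), applied to the zero error, gives $D(\tau_ef\|f)/J_\lambda\to e^2/2$. By (9) and dominated convergence, the first term is $(\sigma_E^2/2+o(1))J_\lambda$.

For the second term, let $b$ be the density of $E+\lambda Z+W$ conditional on $|E|\le T$. By convexity and (7),

$$D(\rho_1\|f)\le\|b-f\|_f^2+\mathbf E[D(\tau_Ef\|f);|E|>T].$$

Taylor's formula gives

$$\|b-f\|_f\le\big|\mathbf E[E\mid|E|\le T]\big|\sqrt{J_\lambda}+C_T\|f''\|_f.$$

Use (9) and (12), and let $\lambda\to\infty$ and then $T\to\infty$. This shows that $D(\rho_1\|f)=o(J_\lambda)$.

By (5) and (16), all limit points of $I_\lambda(E)/J_\lambda$ lie in $[\sigma_E^2/2,\ \sigma_E^2/2+C_0]$. Apply this to $ME$ for a constant $M>0$. Since $I_\lambda(E)=I_{M\lambda}(ME)$ and $J_{M\lambda}\sim J_\lambda/M^2$, we may replace $C_0$ by $C_0/M^2$. Let $M\to\infty$ and use (12). ∎

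*Remark 3:* If $J(Z)<\infty$, then $L(t)\to J(Z)/4$. The kernel is then admissible, and (17) is (2).

We now turn to the minimizers. A *model* is a pair $(X,Y)$ with $Y=m(X)+N$ and $\mathbf E[N|X]=0$. The noise $N$ may otherwise depend on $X$ in any way. A family $(g_\lambda)$ is *asymptotically optimal* if

$$H(Y-g_\lambda(X)+\lambda Z)\le\inf_gH(Y-g(X)+\lambda Z)+o(\omega(1/\lambda)),$$

where the infimum is over all measurable mappings. Such families always exist, and they include every family of exact minimizers. We say that SMEE *recovers the conditional mean* if, for every such family, there are constants $c_\lambda$ with $g_\lambda(X)-c_\lambda\to m(X)$ in probability.

**Proposition 2:** Let $\kappa$ be admissible. Then SMEE recovers the conditional mean in each of the following cases:

(a) $\mathbf E[N^2\log(2+|N|)]<\infty$;

(b) $\mathbf E[|N|\log(2+|N|)]<\infty$, and $L(t^2)=O(L(t))$ as $t\downarrow0$.

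The condition on $L$ in (b) holds for every kernel of finite Fisher information.

*Proof:* Take $v=v_1$. We first find $t_\lambda\to0$ and $\gamma\in(0,1]$ such that, for large $\lambda$,

$$I_\lambda(N)+\omega(1/\lambda)=o(\omega(t_\lambda)),\qquad L(t_\lambda)\ge\gamma L(1/\lambda).\tag{18}$$

In case (a), Proposition 1 gives $I_\lambda(N)=O(\omega(1/\lambda))$. It suffices to let $\lambda t_\lambda\to\infty$ slowly enough. In case (b), (5), (6), (9) and (16) give $I_\lambda(N)\le C\sqrt{J_\lambda}=\lambda^{-1+o(1)}$. Here $t_\lambda=\lambda^{-1/4}$ works.

Put $h=\lambda t_\lambda$, which tends to infinity. Let $U=m(X)-g_\lambda(X)+c_\lambda$, with $c_\lambda$ chosen so that zero is a median of $U$. Let $E=N+U$. We must show that $U\to0$ in probability.

Optimality and (18) give $I_\lambda(E)=o(\omega(t_\lambda))$. Let tildes denote independent copies. By (6) and (7),

$$\mathbf E\,\omega((E-\tilde E)/\lambda)\le4I_\lambda(E).$$

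By (13), $(E-\tilde E)/h\to0$ in probability, and hence so does $(U-\tilde U)/h$. Since $\mathbf P(|U|>x)\le2\mathbf P(|U-\tilde U|>x)$, we obtain $U/h\to0$ in probability.

Optimality and Property 5(a) also give, for every measurable function $U'$ of $X$,

$$\mathbf E\Lambda_s(N+U)\le\mathbf E\Lambda_s(N+U')+Cs^2J_\lambda.\tag{19}$$

The left side is finite.

*Step 1: estimates on a window.* Let $\eta=\gamma^2/128$. Suppose that, along some sequence of $\lambda$, numbers $w=w(\lambda)\ge1$ satisfy

$$w=o(h),\qquad \mathbf P(|U|>w)\le\eta,\qquad \mathbf P(|N|>w)\le\eta.$$

Fix a small $\delta>0$, and let $s$ be the integer power of two in $(\delta w/2,\delta w]$. We claim that, for large $\lambda$,

$$\begin{gathered}\tfrac\gamma2J_\lambda\le\Lambda_s''\le3J_\lambda\ \text{ on }[-2w,2w],\\ |\Lambda_s'(0)|\le C\delta wJ_\lambda,\qquad \mathbf E[U^2;|U|\le w]\le C\delta^2w^2,\end{gathered}\tag{20}$$

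where $C$ depends only on $\gamma$.

By (5), (12), (13) and (16),

$$I_\lambda(E+sW)\le I_\lambda(E)+C\omega(s/\lambda)=o(\omega(t_\lambda)).$$

Property 5(e) and (18) now give $J(\rho_s)\ge(\gamma-o(1))J_\lambda$. By Property 5(d) and the Cauchy–Schwarz inequality, the event $|E|>2w$ contributes at most $2\sqrt{2\eta}\,J_\lambda=\gamma J_\lambda/4$ in absolute value to $\mathbf E\Lambda_s''(E)=J(\rho_s)$. By Property 5(c), $\Lambda_s''$ is constant on $[-2w,2w]$ up to $o(J_\lambda)$. This proves the first line of (20).

Let $P(u)=\Lambda_s'(0)u+\Lambda_s''(0)u^2/2$, and put

$$R=\sup_{|u|\le w}|\Lambda_s'(N+u)-P'(N+u)|.$$

By Property 5(c), $R/(wJ_\lambda)\to0$ for each value of $N$. By Property 5(b), this ratio is at most $C_\delta(1+|N|)\log(2+|N|)$. Dominated convergence gives $\mathbf ER=o(wJ_\lambda)$.

Let $u_0$ minimize $P$ on $[-w,w]$. On the event $A=\{|U|\le w\}$,

$$\Lambda_s(N+U)-\Lambda_s(N+u_0)\ge P(U)-P(u_0)+\Lambda_s''(0)N(U-u_0)-2wR.$$

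Here $P(U)-P(u_0)\ge\gamma J_\lambda(U-u_0)^2/4$, and $\mathbf E[N(U-u_0);A]=0$. Apply (19) with $U'=u_0$ on $A$ and $U'=U$ elsewhere. This gives

$$\mathbf E[(U-u_0)^2;A]\le C\delta^2w^2.$$

Since zero is a median of $U$, the event $A\cap\{Uu_0\le0\}$ has probability at least $1/4$. Hence $|u_0|\le C\delta w$. For small $\delta$, the point $u_0$ is therefore interior, and $\Lambda_s'(0)=-\Lambda_s''(0)u_0$. This proves the second line of (20).

*Step 2: $U$ is bounded in probability as $\lambda\to\infty$.* Suppose not. Then there are $\varepsilon\in(0,\eta]$, a sequence of $\lambda$, and quantiles $w_0\to\infty$ such that

$$\mathbf P(|U|>w_0)\le\varepsilon\le\mathbf P(|U|\ge w_0).$$

Put $\phi_x(u)=\mathbf E[\Lambda_1(N+u)|X=x]$. This function is nonnegative and continuous in $u$. So a rational-valued measurable choice of $u$ comes within $J_\lambda$ of its infimum. By (19),

$$\mathbf E[\phi_X(U)-\inf\phi_X]\le CJ_\lambda.$$

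Use Markov's inequality and the fact that $U/h\to0$ in probability. For a constant $K$, we can choose points $x=x_\lambda$ at which $u=U(x)$ satisfies

$$w_0\le|u|=o(h),\qquad \phi_x(u)-\inf\phi_x\le KJ_\lambda,\qquad \mathbf E[|N|\log(2+|N|)\mid X=x]\le K.$$

Apply Step 1 with $w=|u|$. Eventually $s\ge1$, and then $sW$ is distributed as $W$ plus an independent variable. Hence $\Lambda_1\ge\Lambda_s$ everywhere. Property 5(a) gives

$$\mathbf E[(\Lambda_1-\Lambda_s)(E)]\le C\delta^2w^2J_\lambda.$$

By (20), and because $w\to\infty$, we have $\mathbf P(|E|\le C\delta w)\ge1/2$. There is therefore a point $e_0$ with

$$|e_0|\le C\delta w,\qquad \Lambda_1(e_0)\le\Lambda_s(e_0)+C\delta^2w^2J_\lambda.$$

For a small enough fixed $\delta$, we have $|e_0|\le w$, and (20) yields

$$\Lambda_1(u)-\Lambda_1(e_0)\ge(\gamma/4-C\delta)w^2J_\lambda\ge\gamma w^2J_\lambda/8.\tag{21}$$

Now add the same number $n$ to both $u$ and $e_0$. The left side of (21) changes by at most $\min(|n|,2w)$ times the oscillation of $\Lambda_1'$ on $[-2w-|n|,\,2w+|n|]$. By Property 5(b), the change is at most $CJ_\lambda w|n|\log(2+2w+|n|)$. Averaging over $n=N$ given $X=x$, we find

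$$KJ_\lambda\ge\phi_x(u)-\phi_x(e_0)\ge\big(\gamma w^2/8-O(w\log w)\big)J_\lambda.$$

This is impossible, since $w\to\infty$.

*Step 3: conclusion.* By Step 2, Step 1 applies to every sufficiently large constant $w$. Since $\delta$ is arbitrary, (20) gives $\mathbf E[U^2;|U|\le w]\to0$ for each such $w$. Together with Step 2, this shows that $U\to0$ in probability. ∎

We can now prove the main result.

**Proposition 3:** The following statements are equivalent.

(i) The kernel is admissible: $\omega(2t)/\omega(t)\to4$ as $t\to0$.

(ii) There is a function $a(\lambda)>0$ such that $I_\lambda(E)/a(\lambda)\to\sigma_E^2$ whenever $\mathbf E[E^2\log(2+|E|)]<\infty$.

(iii) SMEE recovers the conditional mean in every model with $\mathbf E[N^2\log(2+|N|)]<\infty$.

(iv) In every model with a two-valued input, smooth conditional densities and $\mathbf E\exp(|N|/2)<\infty$, some family of exact minimizers converges to $m$ up to additive constants.

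When these statements hold, $a(\lambda)\sim2\omega(1/\lambda)$.

*Proof:* By Propositions 1 and 2, (i) implies (ii), (iii) and the formula for $a(\lambda)$.

*(iii) implies (iv).* We need only check that exact minimizers exist when $X\in\{0,1\}$. Up to a constant, the error is $N+uX$, and

$$H(N+uX+\lambda Z)=H(N+\lambda Z|X)+I(X;N+uX+\lambda Z).$$

The last term is continuous in $u$ and is at most the discrete entropy of $X$. It tends to that entropy as $|u|\to\infty$, so it attains its minimum.

For the remaining implications, take $v=v_2$, so that $\mathbf E\exp(|W|/2)<\infty$. By Property 4, it suffices to verify (15) for each fixed $h>0$. Constants may depend on $h$.

*(ii) implies (i).* Let $A$ be a fair random sign. By (5), (6), (7) and Property 1(a),

$$(1+o(1))a(\lambda)=I_\lambda(A+W)-I_\lambda(W)\le\mathbf E\|\tau_Af-f\|_f^2\le CJ_\lambda.$$

Thus $a(\lambda)=O(J_{2\lambda})$. Put $\bar q=(q_1+q_2)/2$. The laws $\mu_1$, $\mu_2$ and $(\mu_1+\mu_2)/2$ have the same variance. So (ii) gives

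$$D(q_1\|\bar q)+D(q_2\|\bar q)=2H(\bar q)-H(q_1)-H(q_2)=o(J_{2\lambda}).$$

By (7), this implies (15).

*(iv) implies (i).* Write $\Gamma_q(e)=D(\tau_ef\|q)$. Fix $i\in\{1,2\}$, a compactly supported law $\pi$ with zero mean, and $p\in(0,1)$. Consider the model

$$X\in\{0,1\},\qquad\mathbf P(X=1)=p,\qquad Y=A_X+W,$$

where $A_0\sim\mu_i$ and $A_1\sim\pi$ are independent of $X$ and $W$. Here $m=0$. By (iv), there are optimal errors $Y+uX$ with $u=u_\lambda\to0$. Their smoothed density is

$$\rho=(1-p)q_i+p\,\tau_u(\pi*f).$$

By (5) and (6), for every $u'$,

$$I_\lambda(Y+u'X)\le I_\lambda(W)+\mathbf E\,\Gamma_\rho(A_X+u'X),$$

with equality at $u'=u$. Therefore $u$ also minimizes the right side, and $\int\Gamma_\rho'(e+u)\,\pi(de)=0$.

For large $\lambda$, both $\rho$ and $q_i$ lie between $cf$ and $Cf$, with constants that do not depend on $p$. For bounded $e$, (10) gives $|\Gamma_\rho''(e)|\le CJ_\lambda$. It also gives

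$$|\Gamma_\rho'(e)-\Gamma_{q_i}'(e)|=\Big|\int\tau_ef'\,\log\frac{\rho}{q_i}\Big|\le C\|f'\|_f\,\|\rho-q_i\|_f\le CpJ_\lambda.$$

Hence $|\int\Gamma_{q_i}'\,d\pi|\le C(|u_\lambda|+p)J_\lambda$. The left side does not depend on $p$, so

$$\int\Gamma_{q_i}'\,d\pi=o(J_\lambda).\tag{22}$$

Let $\pi_1$ and $\pi_2$ be the uniform laws on $\{h<|e|<3h\}$ and $\{|e|<h\}$. The difference between the distribution functions of $\mu_1$ and $\mu_2$ is $h$ times the density of $\pi_1-\pi_2$. Integration by parts and (22) give $\int\Gamma_{q_i}\,d(\mu_1-\mu_2)=o(J_\lambda)$ for $i=1,2$. Subtracting these two relations, we obtain

$$D(q_1\|q_2)+D(q_2\|q_1)=\int(\Gamma_{q_2}-\Gamma_{q_1})\,d(\mu_1-\mu_2)=o(J_\lambda).$$

By (7), this implies (15). ∎

*Remark 4:* The kernel $\kappa(x)\propto(1-x^2)^\alpha$ on $(-1,1)$, where $\alpha>-1$, is admissible exactly when $\alpha\ge1$.

- For $\alpha>1$, the Fisher information is finite.
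- For $\alpha=1$ we have the Epanechnikov kernel. At distance $d$ from an endpoint, $((\sqrt\kappa)')^2=3/(8d)+O(1)$. Points within $2t$ of the endpoints contribute $O(t^2)$ to $\omega(t)$. Hence $\omega(t)\sim\frac34t^2\log(1/t)$. Proposition 2(b) applies, and (17) becomes $I_\lambda(E)=(\frac32\sigma_E^2+o(1))\lambda^{-2}\log\lambda$.
- For $\alpha<1$, we have $\omega(t)\ge\int_{1-t}^1\kappa\ge ct^{1+\alpha}$, which is incompatible with $L(t)=t^{o(1)}$.

In particular, the conclusion of [2] fails for the semicircle kernel ($\alpha=1/2$), although this kernel is continuous, symmetric and unimodal.

Finally, we show that the logarithms in Propositions 1 and 2(b) are needed.

**Proposition 4:** Let $\kappa(x)=\frac{15}{16}(1-x^2)_+^2$, which has finite Fisher information. Let $\chi\ge1$ be any function with $\chi(x)=o(\log x)$ as $x\to\infty$.

(a) There is an error with $\mathbf E[E^2\chi(|E|)]<\infty$ and $\limsup\lambda^2I_\lambda(E)=\infty$.

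(b) There is a model with $X\in\{0,1\}$, $m=0$ and $\mathbf E[|N|\chi(|N|)]<\infty$ in which all exact minimizers satisfy $|g_\lambda(1)-g_\lambda(0)|\to\infty$ along a sequence of $\lambda$.

*Proof:* In each part, $1=\lambda_0<\lambda_1<\cdots$ is a sequence that grows as fast as required.

(a) For $j\ge1$, let $E=3\lambda_j$ with probability $p_j=j/(\lambda_j^2\log\lambda_j)$. Otherwise let $E=0$. Fast growth ensures the moment condition. The output $E+\lambda_jZ$ determines whether $E\ge3\lambda_j$. Hence $I_{\lambda_j}(E)\ge p_j\log(1/p_j)\ge j/\lambda_j^2$.

(b) Let $p_j=j\lambda_{j-1}/(\lambda_j\log\lambda_j)$, and arrange that $\sum_{j\ge1}p_j\lambda_j\chi(\lambda_j)\le1/2$. Let $X$ be a fair bit, with $Y=0$ when $X=0$. Given $X=1$, let $Y=\lambda_j$ with probability $p_j$. Put the remaining mass at the point of $[-1,0]$ that makes the mean zero.

Take $\lambda=\lambda_j$, $p=p_j$ and $\varepsilon=2\lambda_{j-1}/\lambda_j$. By fast growth, $\varepsilon\le\sqrt p$ and $p\log(1/p)\ge j\varepsilon/4$. We show that, for large $j$, no error $E=Y+uX$ with $|u|\le\lambda_{j-1}$ is optimal.

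On $[-1,2]$, the density of $E/\lambda+Z$ is

$$\rho=\theta\rho_0+\tfrac p2\,\tau_{1+u/\lambda}\kappa.$$

Here $\theta\in[1/2,1]$, and $\rho_0\ge\kappa/2$ is a mixture of translates of $\kappa$ by at most $\varepsilon$. The function $\log\rho$ is integrable on $[-1,3/2]$. So the right derivative of $e\mapsto D(\tau_e\kappa\|\rho)$ at zero exists. As $\int\kappa'=\int\kappa'\log\kappa=0$, it equals

$$\int\kappa'\log\rho=\int\kappa'\log\frac{\rho_0}{\kappa}+\int\kappa'\log\Big(1+\frac{p\,\tau_{1+u/\lambda}\kappa}{2\theta\rho_0}\Big).\tag{23}$$

Since $\sqrt\kappa$ is Lipschitz, $|\sqrt{\rho_0}-\sqrt\kappa|\le C\varepsilon$ and $|\kappa'|\le C\sqrt\kappa$. Together with $\rho_0\ge\kappa/2$, these bounds show that the first integral on the right is at most $C\varepsilon$.

In the second integral, the interval $[-1,0]$ contributes at most $C\varepsilon$, and the integrand is nonpositive on $[0,1]$. At a point $1-d$ with $\sqrt p\le d\le1/2$, we have

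$$\kappa'\le-cd,\qquad \rho_0\le Cd^2,\qquad \tau_{1+u/\lambda}\kappa\ge c.$$

The integrand there is at most $-cp/d$. Thus (23) is at most $C\varepsilon-cp\log(1/p)$, which is negative for large $j$. By (6), a small increase of the error on $\{X=0\}$ strictly lowers the entropy. ∎

*Remark 5:* Part (a) shows that finite Fisher information and finite variance alone do not imply (2). It is related to Prelov's finding [15] that the order of the low-power capacity of an additive channel depends on whether the noise density vanishes on a set of positive measure. The sharpness in Proposition 4 refers to the whole class of kernels. A particular kernel may need less, as the Gaussian kernel does for the expansion [8].

## 4. Conclusions

The behavior of the SMEE criterion at large smoothing factors depends on the kernel. The criterion reduces to minimum error variance, both in its values and in its global solutions, exactly when $\omega(2t)/\omega(t)\to4$. The excess entropy then has the scale $\omega(1/\lambda)$, which may be larger than $\lambda^{-2}$. For every other kernel, convergence to the conditional mean already fails in a model with a binary input and smooth, light-tailed noise. For the Epanechnikov kernel and all kernels of finite Fisher information, the conditional mean is recovered under an $L\log L$ condition on the noise, and no slower-growing factor can replace the logarithm throughout this class.

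Our results concern the population criterion with a scalar output. We have not obtained rates of convergence or finite-sample bounds. Nor have we determined the weakest moment condition that ensures recovery for all admissible kernels at once.
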